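\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\period}{T_{\mathsf{period}}}
\newcommand{\latency}{T_{\mathsf{latency}}}
\newcommand{\alloc}{\mathsf{alloc}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{Minimizing the period of pipeline workflows under a latency bound:\\
NP-hard below ratio 2, quasi-polynomial above}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benoit, Rehn-Sonigo and Robert studied interval mappings of a pipeline onto
different-speed processors with identical links. They proved that minimizing the
period under a latency bound is NP-hard, and proposed heuristics. We determine how
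well this problem can be approximated when the latency bound must be respected.
Every ratio below $2$ is NP-hard, even without communications and when all speeds
are within a factor $1+\eps$ of each other. Conversely, for every fixed $\eps>0$ and
arbitrary communication volumes, ratio $2+\eps$ is achievable in polynomial time when
the ratio between the extreme speeds is bounded, and in quasi-polynomial time for
arbitrary speeds. The barrier comes from the combination of the two criteria: for a
bounded speed ratio, it drops from $2$ to $1$ if the latency bound may be exceeded by
any fixed percentage.

\medskip\noindent\textbf{Keywords:} pipeline, bi-criteria optimization,
heterogeneous platforms, inapproximability, approximation algorithms.
\end{abstract}

\section{Introduction}
\label{sec.intro}

A pipeline workflow applies the same chain of stages to every data set of a stream.
To run it on a cluster, one cuts the chain into intervals and gives each interval its
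own processor. Such a mapping is judged by two quantities. The \emph{period} is the
time that the busiest processor spends on one data set, and it determines the
throughput. The \emph{latency} is the time that one data set needs to cross the whole
chain. A short period calls for many processors, whereas a short latency calls for few
communications and for keeping the work on the fastest processors.

With identical processors, the best tradeoffs are found by dynamic
programming~\cite{SV95,SV96}. Benoit, Rehn-Sonigo and Robert~\cite{BRR07} considered
\emph{Communication Homogeneous} platforms, where the links are identical but the
speeds are not. They showed that minimizing the period is NP-hard there, deduced that
the bi-criteria problems are NP-hard too, and designed heuristics, which they evaluated
by simulation. Their reduction makes no use of the latency. It does not tell whether the
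second criterion adds any difficulty, nor what guarantee a heuristic could offer.

We answer both questions for the problem of minimizing the period under a latency
bound. Let $p$ be the number of processors and $H$ the ratio of the largest speed to the
smallest.
\begin{itemize}
\item For every $\eps>0$, ratio $2-\eps$ is NP-hard, even with no communications and
$H\le 1+\eps$ (Theorem~\ref{th.hard}). With no communications and $H\le2$, a greedy
algorithm has ratio $2$ (Theorem~\ref{th.greedy}).
\item With arbitrary communication volumes, ratio $2+\eps$ is achievable in polynomial
time for fixed $\eps$ and $H$ (Theorem~\ref{th.bounded}).
\item With no restriction on the speeds either, ratio $2+\eps$ is achievable for fixed
$\eps$ in time $2^{O(\log^3p)}$ times a polynomial (Theorem~\ref{th.general}). Hence no
constant ratio above $2$ is NP-hard, unless all of NP is solvable in quasi-polynomial
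time.
\end{itemize}
Thus an arbitrarily small spread of the speeds moves the best achievable ratio from $1$
to $2$, unless P${}={}$NP. Neither criterion causes this jump alone. The latency is
trivial to minimize, and for bounded $H$ the period has a polynomial approximation
scheme.

The lower bound exploits the fact that, on nearly identical processors, the latency
measures a Euclidean distance between the vector of loads and the vector of speeds,
provided that the sum of the squared loads is under control. The upper bounds come from a
structural result. At the price of a factor $2+\eps$ on the period, and with no increase
in latency, the processors can be handed out in order of speed during a few
left-to-right passes over the pipeline. This removes the search over permutations.

Section~\ref{sec.model} fixes the model. Section~\ref{sec.complexity} proves the lower
bound, and Section~\ref{sec.algo} gives the algorithms. Section~\ref{sec.heur} shows
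that the two fixed-latency heuristics of~\cite{BRR07} can be off by a factor $\Omega(p)$.
Earlier work is discussed in Section~\ref{sec.related}, and Section~\ref{sec.conclusion}
concludes.

\section{Framework}
\label{sec.model}

We use the model of~\cite{BRR07}. All inputs are rational numbers.

\smallskip\noindent\textbf{Applicative framework.}
There are $n$ stages. Stage $k$ has work $w_k>0$, reads data of size
$\delta_{k-1}\ge0$ and writes data of size $\delta_k\ge0$. We write
$W(d,e)=w_d+\dots+w_e$. An instance has \emph{no communications} if every $\delta_k$ is
zero.

\smallskip\noindent\textbf{Target platform.}
The processors $P_1,\dots,P_p$ have speeds $s_1\ge\dots\ge s_p>0$, and $H=s_1/s_p$. All
links have the same bandwidth, which we normalize to $1$, so that $\delta_k$ is also a
communication time.

\smallskip\noindent\textbf{Bi-criteria mapping problem.}
A \emph{mapping} splits $[1..n]$ into $m\le p$ nonempty intervals $[d_j,e_j]$ and places
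them on distinct processors $P_{\alloc(j)}$. The boundary between two consecutive
intervals is a \emph{cut}, and a cut after stage $k$ \emph{costs} $\delta_k$. The
\emph{cycle time} of $[d,e]$ on $P_u$ is $\delta_{d-1}+W(d,e)/s_u+\delta_e$. The two
criteria are
\[
\period=\max_{1\le j\le m}\left\{\delta_{d_j-1}+\frac{W(d_j,e_j)}{s_{\alloc(j)}}+\delta_{e_j}\right\},
\qquad
\latency=\sum_{j=1}^m\left\{\delta_{d_j-1}+\frac{W(d_j,e_j)}{s_{\alloc(j)}}\right\}+\delta_n .
\]

\begin{definition}
A \emph{$(K,L)$-mapping} is a mapping with $\period\le K$ and $\latency\le L$. For
$\alpha,\beta\ge1$, an \emph{$(\alpha,\beta)$-algorithm} receives an instance and two
bounds $K$ and $L$, and returns an $(\alpha K,\beta L)$-mapping whenever a
$(K,L)$-mapping exists.
\end{definition}

A cycle time takes one of at most $n^2p$ values. We can run an $(\alpha,1)$-algorithm
with each of them as $K$, and keep the best output of latency at most $L$. This gives an
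$\alpha$-approximation of the minimum period under the latency bound $L$. Conversely,
such an approximation is an $(\alpha,1)$-algorithm, so the two notions are equivalent.

\section{Complexity results}
\label{sec.complexity}

As in~\cite{BRR07}, we start from Numerical Matching with Target Sums, which is
NP-complete in the strong sense~\cite{GJ79}.

\begin{definition}[NMWTS]
Given positive integers $x_1,\dots,x_t$, $y_1,\dots,y_t$ and $z_1,\dots,z_t$, decide
whether there are permutations $\sigma_1,\sigma_2$ of $[1..t]$ with
$x_i+y_{\sigma_1(i)}=z_{\sigma_2(i)}$ for all $i$.
\end{definition}

\begin{theorem}
\label{th.hard}
Fix a rational $0<\eps<1$. Consider instances with no communications and $H\le1+\eps$,
whose works and speeds are integers written in unary and satisfy
$\sum_kw_k=\sum_us_u$. It is NP-hard to distinguish those that have a $(1,p)$-mapping
from those that have no $(2-\eps,p)$-mapping.
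\end{theorem}

\begin{proof}
Let $\mathfrak I_1$ be an instance of NMWTS written in unary, and let $A$ be its largest
number. Add $A$ to every $x_i$, $2A$ to every $y_j$ and $3A$ to every $z_k$. The answer
is unchanged, and now
\begin{equation}
\label{eq.ranges}
x_i\in(A,2A],\qquad y_j\in(2A,3A],\qquad z_k\in(3A,4A].
\end{equation}
Let $\mathcal T$ be the set of triples $(i,j,k)$ with $x_i+y_j=z_k$. The \emph{degree} of
$x_i$ is the number of triples with first index $i$, and similarly for $y_j$ and $z_k$.
We may assume that all degrees are positive and that $\sum x_i+\sum y_j=\sum z_k$, since
these conditions are necessary and easy to test. Put $M=4A$,
$B=\lceil 5M^2/\eps\rceil$ and $p=3|\mathcal T|$. The instance $\mathfrak I_2$ is the
following.
\begin{itemize}
\item Each triple of $\mathcal T$, with values $x+y=z$, gives a \emph{gadget} of five
consecutive stages, with works
\[
B-x,\qquad 2x,\qquad B-z,\qquad 2y,\qquad B-y .
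\]
The first, third and fifth stages are \emph{heavy}, and the other two are \emph{light}.
The pipeline is the concatenation of the gadgets. It has $p$ heavy stages.
\item Each number of degree $d$ gives $d$ processors:
\[
\begin{array}{lll}
x_i: & \text{one of speed } B+x_i, & d-1 \text{ of speed } B-x_i;\\
y_j: & \text{one of speed } B+y_j, & d-1 \text{ of speed } B-y_j;\\
z_k: & \text{one of speed } B-z_k, & d-1 \text{ of speed } B+z_k.
\end{array}
\]
This makes $p$ processors in all.
\end{itemize}
The size of $\mathfrak I_2$ in unary is polynomial, and
$H\le(B+M)/(B-M)\le1+4M/B\le1+\eps$. Write $s_u=B+v_u$. Summing over the triples gives
\begin{equation}
\label{eq.moments}
\begin{aligned}
\sum_uv_u&=\sum_{\mathcal T}(z-x-y)+2\Big(\sum x_i+\sum y_j-\sum z_k\Big)=0,\\
\sum_uv_u^2&=\sum_{\mathcal T}(x^2+y^2+z^2).
\end{aligned}
\end{equation}
Each gadget has work $3B$, so the total work and the total speed both equal $pB$.

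A gadget can be split in four ways into three intervals with one heavy stage each. Call
\emph{offset} of an interval its work minus $B$.
\[
\begin{array}{l|c|c}
\text{the light stages go} & \text{offsets} & \text{sum of the squared offsets}\\\hline
\text{outward} & (x,\,-z,\,y) & x^2+y^2+z^2\\
\text{inward} & (-x,\,z,\,-y) & x^2+y^2+z^2\\
\text{both left} & (x,\,y-x,\,-y) & x^2+y^2+z^2-4xy\\
\text{both right} & (-x,\,x-y,\,y) & x^2+y^2+z^2-4xy
\end{array}
\]
In every row the three offsets add up to zero.

\medskip
Assume that $\mathfrak I_1$ has a solution. Split the gadgets of the triples
$(i,\sigma_1(i),\sigma_2(i))$ outward, and all the others inward. The resulting multiset
of offsets is exactly the multiset of the $v_u$. We can therefore give every processor an
interval whose work equals its speed. This mapping has period $1$ and latency $p$.

\medskip
Conversely, assume that $\mathfrak I_2$ has a $(2-\eps,p)$-mapping. An interval with two
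heavy stages would have cycle time at least $2(B-M)/(B+M)>2-4M/B\ge2-\eps$. As there are
$p$ heavy stages and $p$ processors, every processor holds exactly one heavy stage. Hence
every gadget is split according to a row of the table. Let $\ell_u$ be the offset of the
interval of $P_u$. By the table and~\eqref{eq.moments},
\begin{equation}
\label{eq.offsets}
\sum_u\ell_u=\sum_uv_u=0,\qquad \sum_u\ell_u^2\le\sum_uv_u^2,
\end{equation}
and the inequality is strict unless every gadget is split outward or inward.

The latency is $p+\sum_u(\ell_u-v_u)/(B+v_u)$. We substitute the identity
\[
\frac1{B+v}=\frac1B-\frac v{B^2}+\frac{v^2}{B^2(B+v)} .
\]
The terms in $1/B$ cancel by~\eqref{eq.offsets}, which leaves
\[
B^2(\latency-p)=\sum_uv_u(v_u-\ell_u)+\sum_u(\ell_u-v_u)\frac{v_u^2}{B+v_u}.
\]
Let $D=\sum_u(\ell_u-v_u)^2$. The first sum equals
$\frac12D+\frac12(\sum v_u^2-\sum\ell_u^2)$, which is at least $\frac12D$. In the second
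sum we have $0\le v_u^2/(B+v_u)\le M^2/(B-M)\le\frac14$, and
$|\ell_u-v_u|\le(\ell_u-v_u)^2$ because these numbers are integers. So the second sum is
at least $-\frac14D$, and
\[
\latency\ \ge\ p+\frac{D}{4B^2}.
\]
Since the latency is at most $p$, we get $\ell_u=v_u$ for all $u$. Equality then holds
in~\eqref{eq.offsets}, so every gadget is split outward or inward.

We now compare the two equal multisets, using~\eqref{eq.ranges}. The $\ell_u$ that lie in
$(A,2A]$ are the $x$-values of the outward gadgets. The $v_u$ in that range are
$x_1,\dots,x_t$. Hence there are exactly $t$ outward gadgets, and their $x$-values form
the multiset $\{x_1,\dots,x_t\}$. The ranges $(2A,3A]$ and $[-4A,-3A)$ show in the same
way that their $y$-values form $\{y_1,\dots,y_t\}$ and that their $z$-values form
$\{z_1,\dots,z_t\}$. Each gadget satisfies $x+y=z$, so $\mathfrak I_1$ has a solution.
\end{proof}

\begin{corollary}
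\label{cor.hard}
Fix $H_0>1$. Unless $\mathrm P=\mathrm{NP}$, the instances with no communications and
$H\le H_0$ admit no polynomial $(\alpha,1)$-algorithm with $\alpha<2$, and no polynomial
$(1,\beta)$-algorithm for any $\beta$.
\end{corollary}

\begin{proof}
Take $\eps$ small enough in Theorem~\ref{th.hard}, and run the algorithm with $K=1$ and
$L=p$. If a $(1,p)$-mapping exists, an algorithm of the first kind returns a
$(2-\eps,p)$-mapping. So does an algorithm of the second kind: total work equals total
speed, so a period of at most $1$ forces all $p$ processors to compute for exactly one
time unit, and the latency is $p$. Checking the output thus separates the two cases of
the theorem.
\end{proof}

\section{Approximation algorithms}
\label{sec.algo}

We match the lower bound in three settings of increasing generality. Running times count
arithmetic operations, all on rationals of polynomial size.

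\subsection{Similar speeds and no communications}

The first setting contains the instances of Theorem~\ref{th.hard}. Here it is enough to
use the greedy probe of chains-on-chains partitioning~\cite{PA04}.

\begin{theorem}
\label{th.greedy}
There is a polynomial $(2,1)$-algorithm for instances with no communications and $H\le2$.
\end{theorem}

\begin{proof}
For $u=1,2,\dots$, give $P_u$ the longest prefix of the remaining stages whose work is at
most $2Ks_u$. Suppose that a $(K,L)$-mapping $\M$ exists, and let $S_u=s_1+\dots+s_u$. Any
$u$ distinct stages lie on at most $u$ processors of $\M$, so their total work is at most
$KS_u$. In particular, every stage has work at most $Ks_1\le2Ks_p$, and each step of the
algorithm takes at least one stage.

Let $\Lambda(u)$ be the work that the algorithm gives to $P_1,\dots,P_u$. If stages remain
after step $u$, then each of these $u$ processors was stopped by a stage that did not fit,
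and these $u$ stages are distinct. Hence $\Lambda(u)>2KS_u-KS_u=KS_u$. The total work is
at most $KS_p$, so all stages are placed within $p$ steps. Moreover, for every $u$,
$\Lambda(u)$ either exceeds $KS_u$ or is the total work. It is therefore at least the work
that $\M$ gives to $P_1,\dots,P_u$. Summation by parts yields
\[
\latency=\frac{W(1,n)}{s_p}-\sum_{u=1}^{p-1}\Lambda(u)\Big(\frac1{s_{u+1}}-\frac1{s_u}\Big),
\]
and the corresponding formula holds for $\M$. So the latency is at most that of $\M$.
\end{proof}

\subsection{Mappings with few sweeps}

The greedy algorithm hands out the processors in a single pass. In general this fails,
because a large stage near the end of the pipeline may need a fast processor. We therefore
allow several passes.

\begin{definition}
List the processors used by a mapping by increasing index, $u_1<\dots<u_m$. The number of
\emph{sweeps} of the mapping is one plus the number of $i<m$ such that the interval of
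$P_{u_{i+1}}$ lies to the left of the interval of $P_{u_i}$. The mapping is \emph{compact}
if $u_i=i$ for all $i$.
\end{definition}

Replacing each $P_{u_i}$ by $P_i$ makes a mapping compact. It preserves the number of
sweeps, and increases neither the period nor the latency.

\begin{lemma}
\label{lem.dp}
Given $r$ and $K$, a mapping of minimum latency among those with at most $r$ sweeps and
period at most $K$ can be found, if there is one, in time $O(rn^2(p+1)^{2r})$.
\end{lemma}

\begin{proof}
We may restrict to compact mappings. Such a mapping has at most $r$ sweeps if and only if
there are integers $0=b_0\le b_1\le\dots\le b_r=m$ such that, for each $i$, the processors
$b_{i-1}+1,\dots,b_i$ occur in this order from left to right. Enumerate the at most
$(p+1)^r$ choices of $(b_i)$.

For a vector $h$ with $0\le h_i\le b_i-b_{i-1}$, consider the ways of mapping stages
$1,\dots,k$ onto exactly the first $h_i$ processors of each range $i$, in order, with
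cycle times at most $K$. Let $F(k,h)$ be the least possible sum of their input and
computation times. Then $F(0,0)=0$, $F(0,h)=\infty$ for $h\ne0$, and for $k\ge1$
\[
F(k,h)=\min\Big\{F(j,h-\mathbf e_i)+\delta_j+\frac{W(j+1,k)}{s_{b_{i-1}+h_i}}\Big\},
\]
where $\mathbf e_i$ is the $i$-th unit vector. The minimum is over all $0\le j<k$ and all
$i$ with $h_i\ge1$ such that $[j+1,k]$ has cycle time at most $K$ on processor
$b_{i-1}+h_i$. The best latency for this choice of $(b_i)$ is $F(n,h)+\delta_n$ with
$h_i=b_i-b_{i-1}$. The table has $O(n(p+1)^r)$ entries, each computed in time $O(rn)$.
\end{proof}

\subsection{Bounded speed ratio}

Fix $0<\gamma\le1/10$. A \emph{class} is a range of consecutive processors whose speeds
are within a factor $1+\gamma$ of each other. The platform can be partitioned into at most
$1+\log_{1+\gamma}H$ classes.

If we reorder the processors of each class from left to right, we obtain at most one
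sweep per class, and each computation time grows by a factor at most $1+\gamma$. With
Lemma~\ref{lem.dp}, this standard rounding argument gives the following.

\begin{proposition}
\label{prop.ptas}
For fixed $H_0$, $\alpha>1$ and $\beta>1$, there is a polynomial
$(\alpha,\beta)$-algorithm for instances with $H\le H_0$.
\end{proposition}

The difficulty is to avoid any loss in latency. We do so by merging intervals before
reordering them. If a merged interval carries more work than any processor of its class
had before, then no processor is wasted on it. We will pay for the other merged intervals
with the communications that merging saves.

Let $\M$ be a mapping of period at most $1$, and call its intervals \emph{pieces}. A
\emph{group} is a union of consecutive pieces. Its \emph{leader} is the processor of
smallest index among those that execute its pieces in $\M$. A group is \emph{full} if its
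work is at least $1+\gamma$ times the speed of its leader.

\begin{lemma}
\label{lem.groups}
There are an integer $q\ge0$ and a partition of the pipeline into groups such that:
\begin{enumerate}
\item[(i)] every group has cycle time at most $2+4\gamma$ on its leader;
\item[(ii)] apart from the first and the last group, at most $3q$ groups are not full;
\item[(iii)] the cuts of $\M$ that lie inside groups have total cost at least $3\gamma q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a maximal family of disjoint pairs of adjacent pieces such that the cut inside each
pair costs more than $3\gamma$. Let $q$ be the number of pairs, and make each pair a group.
This gives (iii). The cycle time of a pair on its leader is at most the sum of the two
cycle times in $\M$, hence at most $2$.

The other pieces form maximal runs of consecutive pieces. By maximality of the family,
every cut inside a run costs at most $3\gamma$. In each run, make the first piece a group
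by itself, with cycle time at most $1$. Then scan the rest of the run from left to right,
and close the current group as soon as it is full or the run ends.

Consider a group produced by this scan, placed on its leader. Its input takes at most
$3\gamma$. Its pieces other than the last, if there are any, form a group that is not
full, so they take less than $1+\gamma$. Its last piece and its output take at most $1$
together, because the leader is at least as fast as the processor of that piece. This
proves (i).

A group that is not full is either a pair, or the first or last group of a run. In the
latter case it is adjacent to a pair, unless it is the first or last group of the
pipeline. This proves (ii).
\end{proof}

\begin{lemma}
\label{lem.sweeps}
Suppose that the platform is partitioned into $\kappa$ classes and has a $(K,L)$-mapping
with $m$ intervals. Then it has a compact $((2+7\gamma)K,L)$-mapping with at most
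$\kappa+2$ sweeps and at most $(2m+1)/3$ intervals.
\end{lemma}

\begin{proof}
Divide all works and data sizes by $K$, so that we may take $K=1$. Let $\M$ be the given
mapping, and apply Lemma~\ref{lem.groups}. Split one class so that the leader of the first
group forms a class by itself. There are now at most $\kappa+2$ classes.

Consider a class whose processors are $P_{a+1},P_{a+2},\dots$, and let $G_1,\dots,G_k$ be
the groups whose leaders belong to it, from left to right. Leaders are distinct, so the
class has at least $k$ processors. Place $G_i$ on $P_{a+i}$. Doing so for all classes
gives a mapping with at most $\kappa+2$ sweeps. Every group stays in the class of its
leader, so the period is at most $(1+\gamma)(2+4\gamma)\le2+7\gamma$.

\smallskip
We now bound the latency. Fix a class as above, with $k\ge1$. Let $V_i$ be the work of
$G_i$, and let $X_u$ be the part of the work of $G_1,\dots,G_k$ that $\M$ executes on
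$P_u$. Then $\sum_uX_u=\sum_iV_i$. We have $X_u=0$ for $u\le a$ by the definition of
leaders, and $X_u\le s_u$ because $\M$ has period at most $1$. With $\tau=1/s_{a+k}$, the
computation time of these groups changes by
\begin{align*}
\sum_{i=1}^k\frac{V_i}{s_{a+i}}-\sum_{u>a}\frac{X_u}{s_u}
&=\sum_{u>a}X_u\Big(\tau-\frac1{s_u}\Big)-\sum_{i=1}^kV_i\Big(\tau-\frac1{s_{a+i}}\Big)\\
&\le\sum_{i=1}^k(s_{a+i}-V_i)\Big(\tau-\frac1{s_{a+i}}\Big).
\end{align*}
The inequality holds because $\tau-1/s_u$ is nonnegative for $u\le a+k$ and nonpositive
for $u>a+k$. In the last sum:
\begin{itemize}
\item every term is at most $s_{a+i}\tau-1\le\gamma$;
\item the term of a full group is at most $0$, since its work is at least every speed of
the class;
\item the term $i=k$ is zero.
\end{itemize}
The last group of the pipeline has $i=k$ in its class. So does the first group, which is
alone in its class. By (ii), the total computation time over all classes grows by at most
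$3\gamma q$. By (iii), the communication time drops by at least $3\gamma q$. Hence the
latency does not increase.

\smallskip
It remains to reduce the number of intervals. While two adjacent groups consist of one
piece each, merge them on the one of their two current processors that has the smaller
index. Each of them had cycle time at most $1+\gamma$, so their union has cycle time at
most $2+2\gamma$. The latency does not increase. Neither does the number of sweeps, since
one processor is removed and the others keep their relative positions. If $m'$ groups
remain at the end, at least $\lfloor m'/2\rfloor$ of them contain two or more pieces. Thus
$m\ge m'+\lfloor m'/2\rfloor\ge(3m'-1)/2$. Finally, make the mapping compact.
\end{proof}

\begin{theorem}
\label{th.bounded}
For $0<\eps\le1$, there is a $(2+\eps,1)$-algorithm with running time
$n^2(p+1)^{O(1+\eps^{-1}\log H)}$. It is polynomial when $\eps$ is fixed and $H$ is
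bounded.
\end{theorem}

\begin{proof}
Let $\gamma=\eps/10$. By Lemma~\ref{lem.sweeps}, it suffices to apply Lemma~\ref{lem.dp}
with $r=3+\lfloor\log_{1+\gamma}H\rfloor$ and period bound $(2+\eps)K$.
\end{proof}

\subsection{Arbitrary speeds}

In general there may be as many classes as processors. However, Lemma~\ref{lem.sweeps}
frees about a third of the processors. We may therefore pretend that a few slow processors
are faster than they are, because the final mapping will not use them.

\begin{theorem}
\label{th.general}
Let $0<\eps\le1$ and $p\ge2$. Every instance with a $(K,L)$-mapping has a
$((2+\eps)K,L)$-mapping with $O(\eps^{-1}\log p\,\log(p/\eps))$ sweeps. Consequently,
there is a $(2+\eps,1)$-algorithm for all instances, with running time
$n^2p^{O(\eps^{-1}\log p\,\log(p/\eps))}$.
\end{theorem}

\begin{proof}
Let $\gamma=\eps/10$ and scale so that $K=1$. Let $\M$ be a compact $(1,L)$-mapping, using
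$P_1,\dots,P_m$. If $m\le10$, it has at most $10$ sweeps and we are done. Otherwise define,
for $i\ge0$,
\[
\theta_i=s_{10}\,(\gamma/p)^i,\qquad N_i=|\{u\le m: s_u\ge\theta_i\}|.
\]
Since $10\le N_i\le p$ for all $i$, there is an $i\le\log_{5/4}p$ with
$N_{i+1}\le\frac54N_i$. Put $\theta=\theta_i$ and $f=N_i$.

Call a piece of $\M$ \emph{negligible} if its processor is slower than $\theta_{i+1}$ and
it is neither the first nor the last piece. The negligible pieces have total work at most
$p\,\theta_{i+1}=\gamma\theta$. Call the other pieces \emph{essential}. Their number $g$ is
at most $\frac54f+2$.

The \emph{auxiliary platform} consists of the $g$ processors of the essential pieces, in
their original order, with each speed $s_u$ replaced by $\max(s_u,\theta)$. Its first $f$
processors are $P_1,\dots,P_f$, with their true speeds. Apart from the first nine, all its
speeds lie in $[\theta,s_{10}]$. It can thus be partitioned into
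\[
\kappa\le10+\log_{5/4}p\cdot\log_{1+\gamma}(p/\gamma)
\]
classes.

We map the pipeline onto the auxiliary platform as follows. For every two successive
essential pieces, consider the cuts of $\M$ from the right end of the first to the left
end of the second, both included, and keep only a cheapest one. Extend the two pieces up
to that cut, leaving each on its own processor. The input and output times of an essential
piece do not increase. Its work grows by at most $\gamma\theta$, and it runs at speed at
least $\theta$. So the period is at most $1+\gamma$. Every stage runs at least as fast as
in $\M$, and no cut is added, so the latency is at most $L$.

Apply Lemma~\ref{lem.sweeps} to this mapping. We obtain a compact mapping on the auxiliary
platform with at most $\kappa+2$ sweeps, latency at most $L$, and period at most
$(2+7\gamma)(1+\gamma)\le2+\eps$. Because $f\ge10$, its number of intervals is at most
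\[
\frac{2g+1}3\le\frac{\frac52f+5}3\le f .
\]
Being compact, it uses only processors among $P_1,\dots,P_f$. It is therefore a mapping on
the true platform, with the same period, latency and number of sweeps. The algorithm
follows from Lemma~\ref{lem.dp}.
\end{proof}

\subsection{Summary}

Table~\ref{tab.summary} collects the results for a bounded speed ratio. They classify
every pair $(\alpha,\beta)$ except $(2,1)$, which Theorem~\ref{th.greedy} settles only
when there are no communications and $H\le2$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
period factor & latency factor $\beta=1$ & latency factor $\beta>1$\\\hline
$\alpha=1$ & NP-hard (Cor.~\ref{cor.hard}) & NP-hard (\cite{BRR07}, Cor.~\ref{cor.hard})\\
$1<\alpha<2$ & NP-hard (Cor.~\ref{cor.hard}) & polynomial (Prop.~\ref{prop.ptas})\\
$\alpha=2$ & partly settled (Th.~\ref{th.greedy}) & polynomial (Prop.~\ref{prop.ptas})\\
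$\alpha>2$ & polynomial (Th.~\ref{th.bounded}) & polynomial (Prop.~\ref{prop.ptas})\\\hline
\end{tabular}
\caption{Complexity of $(\alpha,\beta)$-approximation when $H\le H_0$, for any fixed
$H_0>1$.}
\label{tab.summary}
\end{table}

\section{Comparison with the splitting heuristics}
\label{sec.heur}

Two heuristics of~\cite{BRR07} handle a fixed latency. Both start with all stages on
$P_1$. They then repeatedly split the interval of largest cycle time between its processor
and the next unused one, while the latency bound allows it. \textbf{Sp mono L} selects the
split that minimizes the larger of the two new cycle times. \textbf{Sp bi L} computes, for
each of the two parts, the increase in latency divided by the decrease in cycle time, and
minimizes the larger of these two ratios.

The starting mapping is already a $p$-approximation. Indeed, its period equals its
latency, this latency is the smallest possible, and the latency of any mapping is at most
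$p$ times its period. In the worst case, splitting improves on this ratio by no more than
a constant factor.

\begin{proposition}
For every even $p\ge4$, each of the two heuristics has ratio greater than $p/5$ on some
instance with $p$ processors of speed $1$.
\end{proposition}

\begin{proof}
In both instances all stages have work $1$, and $\delta_0=\delta_n=0$.

For \textbf{Sp mono L}, take $n=p$. The middle cut costs $(p-2)/p$, each of the other
$p-2$ possible cuts costs $1/p$, and $L=p+(p-2)/p$. Cutting everywhere except in the middle
meets the latency bound, with period $2+2/p\le5/2$. The heuristic first cuts in the middle,
since this is the only split that leaves both cycle times below $p/2+1$. The latency is
then $L$, no further split is allowed, and the period exceeds $p/2$.

For \textbf{Sp bi L}, take $n=p^2$ and $\delta_k=4^{k-n}$ for $0<k<n$. Let $L=n+1$, a bound
that every mapping meets. Suppose that $[a+1,n]$ is split after stage $a+d$. The latency
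grows by $\delta_{a+d}$. The two decreases in cycle time are $n-a-d-\delta_{a+d}\ge3/4$ and
$d+\delta_a-\delta_{a+d}\in[3/4,d]$. The larger ratio is thus at most
$\frac43\delta_{a+1}$ for $d=1$, and at least $4^{d-1}\delta_{a+1}/d\ge2\delta_{a+1}$ for
$d\ge2$. So each split detaches a single stage from the last interval, which remains the
bottleneck. The final period is at least $p^2-p+1$, whereas $p$ equal intervals have period
at most $p+1/2$. The ratio exceeds $p-3/2>p/5$.
\end{proof}

\section{Related work}
\label{sec.related}

The closest work is~\cite{BRR07}, from which we take the model and the problem. We also
borrow from its NP-hardness proof the choice of NMWTS, and the use of large stages to pin
down the processors. That reduction has $H<7/2$, so by Proposition~\ref{prop.ptas} it
cannot yield a constant gap for the period alone, unless P${}={}$NP. Benoit, Kosch,
Rehn-Sonigo and Robert~\cite{BKRR08} later gave an integer linear program for the
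bi-criteria problem, and tested the heuristics on a JPEG encoder. The polynomial
algorithms for identical processors are due to Subhlok and Vondran~\cite{SV95,SV96}, and
the field is surveyed in~\cite{BCRS13}. We know of no earlier constant lower bound on the
ratio, and of no constant-factor guarantee, for a strict latency bound on Communication
Homogeneous platforms with an unbounded number of distinct speeds.

Other papers deal with a single criterion. P{\i}nar, Tabak and Aykanat~\cite{PTA08} show
that heterogeneous chain partitioning is polynomial when the order of the processors is
prescribed, and NP-complete when it is free. Mappings with few sweeps lie between these two
cases, and Lemma~\ref{lem.dp} is a routine extension of the usual dynamic programs. Benoit,
Robert and Thierry~\cite{BRT08} prove that the latency has no constant-factor approximation
when the links are heterogeneous as well, unless P${}={}$NP. Archer et al.~\cite{AFLP24}
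compute per-instance lower bounds on the period of pipelined neural network graphs.

Three of our tools are classical. Grouping speeds geometrically is standard for uniform
machines, see~\cite{HS88}. Selecting a sparsely populated intermediate scale, as in
Theorem~\ref{th.general}, is a common device in approximation schemes, see~\cite{SW98}.
The outward and inward splits of our gadget have the same sum and the same sum of squares,
so they form a symmetric solution of the Prouhet--Tarry--Escott problem of degree two.

\section{Conclusion}
\label{sec.conclusion}

We have located the approximation threshold of period minimization under a latency bound
on Communication Homogeneous platforms. Ratios below $2$ are NP-hard, already for nearly
identical processors that never communicate. Every fixed ratio above $2$ is achievable
without exceeding the latency bound, in polynomial time for a bounded speed ratio and in
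quasi-polynomial time in general. For a bounded speed ratio, the barrier disappears when
the latency bound is relaxed by any constant factor greater than $1$.

We have not determined whether ratio exactly $2$ is achievable in polynomial time for every
bounded speed ratio, or in the presence of communications. The exponent of $p$ in
Theorem~\ref{th.bounded} also grows with $1/\eps$ and $H$, and it would be useful in
practice to obtain the same guarantee with a fixed exponent.

\begin{thebibliography}{99}

\bibitem{AFLP24}
A.~Archer, M.~Fahrbach, K.~Liu and P.~Prabhu.
Practical performance guarantees for pipelined DNN inference.
In \emph{ICML}, 2024. arXiv:2311.03703.

\bibitem{BCRS13}
A.~Benoit, \"U.~V. \c{C}ataly\"urek, Y.~Robert and E.~Saule.
A survey of pipelined workflow scheduling: models and algorithms.
\emph{ACM Computing Surveys}, 45(4), 2013.

\bibitem{BKRR08}
A.~Benoit, H.~Kosch, V.~Rehn-Sonigo and Y.~Robert.
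Bi-criteria pipeline mappings for parallel image processing.
INRIA Research Report 6410, 2008. arXiv:0801.1772.

\bibitem{BRR07}
A.~Benoit, V.~Rehn-Sonigo and Y.~Robert.
Multi-criteria scheduling of pipeline workflows.
INRIA Research Report 6232, 2007. arXiv:0706.4009.

\bibitem{BRT08}
A.~Benoit, Y.~Robert and E.~Thierry.
On the complexity of mapping linear chain applications onto heterogeneous platforms.
LIP Research Report RR-2008-32, 2008.

\bibitem{GJ79}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
Freeman, 1979.

\bibitem{HS88}
D.~S. Hochbaum and D.~B. Shmoys.
A polynomial approximation scheme for scheduling on uniform processors: using the dual
approximation approach.
\emph{SIAM Journal on Computing}, 17(3), 1988.

\bibitem{PA04}
A.~P{\i}nar and C.~Aykanat.
Fast optimal load balancing algorithms for 1D partitioning.
\emph{Journal of Parallel and Distributed Computing}, 64(8), 2004.

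\bibitem{PTA08}
A.~P{\i}nar, E.~K. Tabak and C.~Aykanat.
One-dimensional partitioning for heterogeneous systems: theory and practice.
\emph{Journal of Parallel and Distributed Computing}, 68(11):1473--1486, 2008.

\bibitem{SW98}
S.~V. Sevastianov and G.~J. Woeginger.
Makespan minimization in open shops: a polynomial time approximation scheme.
\emph{Mathematical Programming}, 82, 1998.

\bibitem{SV95}
J.~Subhlok and G.~Vondran.
Optimal mapping of sequences of data parallel tasks.
In \emph{PPoPP}, 1995.

\bibitem{SV96}
J.~Subhlok and G.~Vondran.
Optimal latency-throughput tradeoffs for data parallel pipelines.
In \emph{SPAA}, pages 62--71, 1996.

\end{thebibliography}

\end{document}
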